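\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{bm}
\newcommand{\J}{{\mathbb J}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Sharp Limits on Inferring Geodesic Distances from Partial Measurements of Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The noisy motion of two agents carries information on the geodesic distance between them, even when the rest of their network is hidden. So far, only the first few neighbors have been resolved in this way. Here we determine how long a record the best possible method needs, in the worst case, to resolve distances up to $q$. We consider linear diffusive dynamics on undirected networks of any size, with unknown couplings that are at least $1$ and sum to at most $\Delta$ at each agent. The agents receive independent white or Ornstein--Uhlenbeck noise with identical, known statistics. For $q\to\infty$ followed by $\Delta\to\infty$, the required length of a continuous record is $T=[(e/\pi+o(1))\,\Delta\ln\Delta]^{2q}$, at every fixed noise correlation time. Time-lagged velocity correlators attain this law, and predetermined probe signals of bounded power cannot improve it. For white noise and samples spaced by $\vartheta/\Delta$, the law in the same limit is $\ln T\sim\pi q\ln\Delta/(2\arctan e^{-\vartheta})$. Both lower bounds hold already for unweighted regular graphs.
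\end{abstract}

\maketitle

\begin{quotation}
How far into an unknown network can one see by listening to two of its agents? With exact correlation functions there is no limit, but real records have a finite length and a finite sampling rate. For linear diffusive networks, we find the asymptotically optimal worst-case trade-off between these two resources and the distance that can be resolved. The weakness of the signal is only part of the difficulty. A hidden network can also imitate a short path by a combination of longer ones, so that two agents are seen to be connected long before their distance can be told.
\end{quotation}

\section{Introduction}

The couplings of a networked system can be inferred from its response to probe signals~\cite{Tim07} or from its spontaneous fluctuations.~\cite{Ren10} When every agent is recorded, upper and lower bounds on the necessary observation time are available.~\cite{Ben10} Usually, however, most agents are hidden, and they distort the correlations of the measured ones.~\cite{Chi18} Direct couplings between measured agents can still be estimated consistently on suitable random graphs,~\cite{Mat19} and some hidden agents can be reconstructed under further assumptions on their dynamics.~\cite{Tyl26}

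If only a few agents of a large sparse network are measured, they are rarely neighbors, and a list of their direct couplings is almost empty. Their geodesic distances say much more. These depend on the hidden part of the network, and path lengths of this kind are the input of network tomography.~\cite{Ana11} Tyloo, Delabays and Jacquod~\cite{TDJ} found that ambient noise reveals them. For noise with a short correlation time $\tau_0$, the equal-time velocity correlator of two agents at distance $q$ is of order $\tau_0^q$. This is a passive counterpart of the short-time behavior of heat kernels on graphs.~\cite{Kel16} Their criterion requires the correlators at successive distances to be well separated, and they report that statistical errors confine it to distances of three or four.

That work leaves open whether the limitation belongs to the method or to the data, and how it depends on the noise and on the sampling rate. We are not aware of an earlier bound on the record length that distances require. In this paper we prove asymptotically matching upper and lower bounds, for both continuous and sampled records. They do not involve the size of the network or its spectral gap.

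The general strategy, which reduces a statistical problem to an extremal problem and solves the latter by complex analysis, is known from functional estimation~\cite{Don91,Pol17} and from numerical analytic continuation.~\cite{Tre20} The main additional difficulty is that the extremal function must be produced by actual graphs, whose walk counts are nonnegative integers. We prove a realization theorem for this purpose, using the two-lifts of Ref.~\onlinecite{Bil06} as a tool.

\section{Results}

We first define the inference problem and state the two laws. We then describe the construction behind the lower bounds. All proofs are in the Methods.

\subsection{Noisy networks seen from two agents.}

Following Ref.~\onlinecite{TDJ}, we consider the linear dynamics of the deviations from a fixed point,
\begin{equation}\label{eq:dyn}
\dot{\bm x}=-\J\bm x+\bm\xi,\qquad \bm x(0)=0 .
\end{equation}
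The Jacobian $\J$ is a weighted Laplacian, with $\J_{kl}=-a_{kl}=-a_{lk}$ for $k\ne l$ and $\J_{kk}=\sum_l a_{kl}$. For an integer $\Delta$, let $\mathcal N_\Delta$ be the class of all finite networks in which every nonzero coupling satisfies $a_{kl}\ge1$ and every agent satisfies $\J_{kk}\le\Delta$. The first condition fixes the unit of time. The class contains all unweighted graphs of maximum degree $\Delta$.

The $\xi_k$ are independent stationary Ornstein--Uhlenbeck processes of known amplitude and correlation time. We normalize them by $\tau_0\dot{\bm\xi}=-\bm\xi+\bm\chi$, where $\bm\chi$ is unit white noise, so that $\tau_0=0$ is the white-noise case. The variable $\bm y=\bm x+\tau_0\dot{\bm x}$ satisfies
\begin{equation}\label{eq:white}
\dot{\bm y}=-\J\bm y+\bm\chi ,
\end{equation}
with independent centered Gaussian initial values of variance $\tau_0/2$. The continuous records of $x_k$ and of $y_k$ determine each other.

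Two agents $i\ne j$, at geodesic distance $d_{ij}$, are recorded during $[0,T]$. A procedure \emph{resolves distances up to $q$} if it outputs $\min(d_{ij},q+1)$. We denote by $T_*(q,\Delta)$ the infimum of the $T$ for which some procedure does so with probability at least $2/3$, for every network in $\mathcal N_\Delta$ and every pair of agents.

The spectral decomposition of $\J$ gives a signed measure $\mu$ on $[0,2\Delta]$, of total variation $\|\mu\|\le1$, with
\[
h(t):=(e^{-t\J})_{ij}=\int e^{-\lambda t}\,d\mu,\qquad \mu_k:=(\J^k)_{ij}=\int\lambda^k\,d\mu .
\]
All geodesics contribute with the same sign to the first nonzero moment. Hence
\begin{equation}\label{eq:mom}
\mu_k=0\ \text{ for }k<d_{ij},\qquad |\mu_k|\ge1\ \text{ for }k=d_{ij}.
\end{equation}

\subsection{Continuous records.}

Our estimator is a velocity correlator, averaged over time lags with a window $\psi\in L^2(0,\infty)$,
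\begin{equation}\label{eq:est}
Z[\psi]=\frac2T\iint_{0<t'<t<T}\psi(t-t')\,dy_i(t)\,dy_j(t').
\end{equation}
Equation~(\ref{eq:window}) below defines windows $\psi_k$ that do not depend on the network. The procedure outputs the first $k\le q$ with $|Z[\psi_k]|\ge1/2$, and $q+1$ if there is none. Set
\[
B=\frac e\pi\,\Delta\ln\Delta .
\]

\begin{theorem}\label{th:cont}
For every $\eta\in(0,1)$ there are $\Delta_0$ and $C$ such that the following holds for all $\Delta\ge\Delta_0$ and $\tau_0\ge0$.

(a) Let $q\ge1$ and $0<\varepsilon<1/2$. On every network in $\mathcal N_\Delta$, the above procedure resolves distances up to $q$ with probability at least $1-\varepsilon$, provided that
\[
T\ge C\,(1+\tau_0\Delta)^2\ln^2(2q/\varepsilon)\,[(1+\eta)B]^{2q}.
\]

(b) For $q\ge q_0(\eta,\Delta,\tau_0)$ there are two finite, connected, unweighted $\Delta$-regular networks, with $d_{ij}=q$ and $d_{ij}=q+1$, whose records of length $T=[(1-\eta)B]^{2q}$ have laws at total variation distance less than $1/10$. This remains true if any predetermined probe signal of mean power at most $P$ is added to Eq.~(\ref{eq:dyn}) at $i$ and $j$, with $q_0$ then depending also on $P$.
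\end{theorem}

Thus $T_*^{1/2q}\sim(e/\pi)\Delta\ln\Delta$ when first $q$ and then $\Delta$ tend to infinity. For $\Delta<\Delta_0$, part (a) can be applied with $\Delta_0$, so the required time is at most exponential in $q$ for every $\Delta$. In particular, if $\Delta$ and $\tau_0$ are fixed and a network of $n$ agents has diameter $O(\ln n)$, a record of length polynomial in $n$ gives all distances between measured agents with high probability.

It is instructive to compare this with thresholding the equal-time correlator of Ref.~\onlinecite{TDJ}, whose long-time value is proportional to $[(1+\tau_0\J)^{-1}]_{ij}$. This entry is at most $\tau_0^q$ for the ends of a path of length $q$. Now separate $i$ and $j$ by $q$ layers of $w=\lfloor\Delta/2\rfloor$ agents, with consecutive layers completely joined. The distance is $q+1$, but for $\tau_0\Delta\le1$ the entry is at least $(w/2)^q\tau_0^{q+1}/4$. In this range, the two values are in the wrong order unless $\tau_0\le4(2/w)^q$. The signal is then only of order $\Delta^{-q^2(1-o(1))}$. Theorem~\ref{th:cont} needs no condition on $\tau_0$, and its exponent is linear in $q$.

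\subsection{Sampled records.}

Suppose now that $x_i$ and $x_j$ are read only at multiples of a sampling interval $\tau_s=\vartheta/\Delta$. Let $T_*^\vartheta(q,\Delta)$ be the corresponding optimal time, and set
\[
\gamma(\vartheta)=\frac4\pi\arctan e^{-\vartheta}\in(0,1).
\]

\begin{theorem}\label{th:samp}
Let $\tau_0=0$, $\vartheta>0$ and $\eta\in(0,1)$. For $\Delta\ge\Delta_0(\eta,\vartheta)$ and $q\ge q_0(\eta,\vartheta,\Delta)$,
\[
\Delta^{2q(1-\eta)/\gamma(\vartheta)}\le T_*^\vartheta(q,\Delta)\le\Delta^{2q(1+\eta)/\gamma(\vartheta)} .
\]
The lower bound holds already for two finite, connected, unweighted $\Delta$-regular networks with $d_{ij}=q$ and $d_{ij}=q+1$.
\end{theorem}

Reference~\onlinecite{TDJ} argues that the sampling has to resolve the relaxation times of the network. Theorem~\ref{th:samp} quantifies this for distances. Each further step along a geodesic multiplies the recording time by about $\Delta^{2/\gamma}$. The exponent $2/\gamma$ tends to $2$ as $\vartheta\to0$. It is about $2.9$ at $\vartheta=1/2$, $4.5$ at $\vartheta=1$ and $32$ at $\vartheta=3$, and it grows like $(\pi/2)e^{\vartheta}$. Any fixed $\vartheta$ therefore keeps the cost exponential in $q$, but none attains the exponent of a continuous record.

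\subsection{Imitating a short path.}

The strength of the signal alone does not explain these laws. The window $\psi(t)=e^{-t}$ estimates
\[
[(1+\J)^{-1}]_{ij}=\sum_{k\ge0}\frac{[(\Delta-\J)^k]_{ij}}{(1+\Delta)^{k+1}}\ge(1+\Delta)^{-d_{ij}-1}.
\]
By Eq.~(\ref{eq:stat2}) below, a time of order $(1+\Delta)^{2q}$, at fixed $\Delta$ and $\tau_0$, suffices to tell $d_{ij}\le q$ from $d_{ij}=\infty$. Finding the distance takes longer by a factor of roughly $[(e/\pi)\ln\Delta]^{2q}$. The reason is that bundles of longer paths can transmit much more than one geodesic does, and can be tuned to reproduce its signal. The next theorem shows how freely this can be done.

Fix $0<\eta<1/10$ and put
\[
W=\lfloor(1-\eta)\Delta/2\rfloor,\qquad b=\Delta-2W,\qquad I=[-b-4W,-b].
\]
Given $q$, call a real function $h_\ell(t)$ a \emph{decoy of order $\ell$} if its Laplace transform $F_\ell$ extends analytically to the complement of $I$ in the Riemann sphere, and
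\begin{equation}\label{eq:decoy}
F_\ell(s)=s^{-\ell-1}+O(s^{-\ell-2}),\qquad |F_\ell(s)|\le\Delta^{-\eta q}\ \text{ if }\ {\rm dist}(s,I)\ge\frac{\Delta}{\ln\Delta}.
\end{equation}
The first condition says that $h_\ell$ starts like the signal of one path of length $\ell$.

\begin{theorem}\label{th:real}
Let $A\ge2$ be an integer, $\Delta\ge\Delta_0(\eta,A)$ and $q\ge q_0(\eta,A,\Delta)$. Let $h_\ell$ be decoys of orders $\ell=q,\dots,2Aq$. There are two infinite, connected, unweighted $\Delta$-regular graphs with $d_{ij}=q$ and $d_{ij}=q+1$, whose matrices $e^{-t\J}$, restricted to $\{i,j\}$, differ by $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)D(t)$, where
\[
\Big|\,\partial_t^k\Big[D(t)-\sum_{\ell=q}^{2Aq}c_\ell h_\ell(t)\Big]\Big|\le\Delta^{-Aq}e^{-t},\qquad k=0,1,2,\quad t\ge0,
\]
for some numbers $|c_\ell|\le4$.
\end{theorem}

The lower bounds follow by choosing decoys that the observer can hardly see, and truncating the graphs far from $i$ and $j$. For continuous records the decoys must be small at all times. For sampled records only their integrals up to the sampling times matter, which allows a much better imitation.

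\section{Discussion}

The rapid loss of resolution with distance reported in Ref.~\onlinecite{TDJ} is, in the worst case, a property of the data. At large degree, no analysis of a record of length $T$ can be guaranteed to reach beyond a distance of about $\ln T/(2\ln B)$, and a passive correlator reaches that far. With sampled white-noise data the range is about $\gamma(\vartheta)\ln T/(2\ln\Delta)$. By contrast, the need for short noise correlation times and for well-separated correlators disappears once time lags are used.

These laws concern linear dynamics with homogeneous, known noise, and they are sharp only in the stated limit of large $q$ and $\Delta$. Particular networks may be easier than the large, specially built ones used in the lower bounds. The exact growth rate at small $\Delta$, and the corresponding laws for nonlinear couplings at finite noise amplitude, remain open.

\renewcommand{\theequation}{A\arabic{equation}}
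\setcounter{equation}{0}
\setcounter{subsection}{0}
\section*{Appendix A. Methods}

Constants $C,c>0$ may change from line to line. They may depend on $\eta$, $A$ and $\vartheta$, but not on $\Delta$, $q$, $T$ or the network. Constants $C_\Delta$ may also depend on $\Delta$, $\tau_0$ and $P$. We always take $\Delta$ large and, except in the proof of Theorem~\ref{th:cont}(a), $q$ large given $\Delta$. It suffices to prove Theorems~\ref{th:cont} and~\ref{th:samp} for small $\eta$, with $\eta$ replaced in the conclusions by a quantity that tends to zero with it.

\subsection{Statistical errors.}

Solving Eq.~(\ref{eq:white}) and differentiating gives
\begin{align}
\langle\bm y(t)\bm y(t')^\top\rangle&=\frac12\int_{|t-t'|}^{t+t'}e^{-v\J}\,dv+\frac{\tau_0}2e^{-(t+t')\J},\label{eq:cov}\\
\langle\dot{\bm y}(t)\dot{\bm y}(t')^\top\rangle&=\delta(t-t')-\frac\J2e^{-|t-t'|\J}+\frac\J2(\tau_0\J-1)e^{-(t+t')\J}.\label{eq:vcov}
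\end{align}
On an eigenmode with eigenvalue $\lambda$, the first two terms of Eq.~(\ref{eq:vcov}) form a convolution with symbol $\omega^2/(\omega^2+\lambda^2)\le1$. The third has rank at most one and norm at most $|\tau_0\lambda-1|/4$. The covariance operator thus has norm at most $\Theta=2+\tau_0\Delta$.

For a kernel $\mathcal K$ on $[0,T]^2$, let $Z_{\mathcal K}=\iint\mathcal K(t,t')\,dy_i(t)\,dy_j(t')$. This is a finite sum for step kernels, and is defined for $L^2$ kernels by continuity. Wick's theorem bounds its variance by $2\Theta^2\|\mathcal K\|_2^2$. The delta function does not contribute to its mean, since $i\ne j$, and the third term contributes at most $\Theta\|\mathcal K\|_2$. A centered Gaussian polynomial of degree two exceeds $v\ge2$ standard deviations in absolute value with probability at most $e^{-cv}$.~\cite{Jan97} Hence, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:stat1}
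\Big|Z_{\mathcal K}-\frac12\iint\mathcal K(t,t')\,\dot h(|t-t'|)\,dt\,dt'\Big|\le C\Theta\ln(2/\varepsilon)\|\mathcal K\|_2 .
\end{equation}
For the estimator (\ref{eq:est}), $\|\mathcal K\|_2\le2\|\psi\|_2/\sqrt T$, and the subtracted term is $\int_0^T(1-t/T)\psi\dot h\,dt$. Since $|\dot h(t)|\le1/t$, the Cauchy--Schwarz inequality shows that this differs from $\int_0^\infty\psi\dot h\,dt$ by at most $\|\psi\|_2\sqrt{2/T}$. With the same probability,
\begin{equation}\label{eq:stat2}
\Big|Z[\psi]-\int_0^\infty\psi\dot h\,dt\Big|\le C\Theta\ln(2/\varepsilon)\frac{\|\psi\|_2}{\sqrt T}.
\end{equation}

\subsection{The lag windows: proof of Theorem~\ref{th:cont}(a).}

For $|\re\theta|\le\beta<\pi/2$, the distance from $\sin\theta$ to $[1,\infty)$ is at least $c_\beta e^{|{\rm Im}\,\theta|}$. Consequently, for $0\le w\le1$,
\begin{equation}\label{eq:strip}
\Big|\frac w{1-w\sin\theta}\Big|\le C_\beta e^{-|{\rm Im}\,\theta|},\qquad\Big|\frac1{1-w\sin\theta}\Big|\le C_\beta .
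\end{equation}

For real $g\in L^2(0,\infty)$, $-\pi/2<\re\theta<0$ and $0<\beta<\pi/2$, define
\[
f_g(\theta)=\frac1{\sin\theta}\int_0^\infty g(t)\,e^{2\Delta t/\sin\theta}\,dt,\qquad
\phi_g(\omega)=\frac1{2\pi {\rm i}}\int_{\re\theta=-\beta}f_g(\theta)e^{-\omega\theta}\,d\theta .
\]
By the Cauchy--Schwarz inequality, $|f_g(-\beta+{\rm i}v)|\le\|g\|_2(4\Delta\sin\beta\cosh v)^{-1/2}$. So $\phi_g$ is well defined, real and independent of $\beta$.

Fix $k\ge1$ and let $\Omega=(2/\pi)(1+\eta)k\ln\Delta$. Choosing $\beta=1$ for $\omega<0$ and $\beta=1/\Omega$ for $0\le\omega\le\Omega$ gives
\begin{equation}\label{eq:phi}
|\phi_g(\omega)|\le C\|g\|_2\sqrt{\Omega/\Delta}\;e^{\min(\omega,0)},\qquad\omega\le\Omega .
\end{equation}
Let $Q$ be the monic Chebyshev polynomial of degree $k-1$ for $[0,\Omega]$. At a real point at distance $v\ge0$ from this interval,
\begin{equation}\label{eq:cheb}
|Q|\le2(\Omega/4)^{k-1}e^{2k\sqrt{v/\Omega}}\le2(\Omega/4)^{k-1}e^{2k^2/\Omega}e^{v/2}.
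\end{equation}
We define $\psi_k$ as the function that represents the linear functional
\begin{equation}\label{eq:window}
\int_0^\infty\psi_k\,g\,dt=\frac{(2\Delta)^k}{(k-1)!}\int_{-\infty}^\Omega Q(\omega)\phi_g(\omega)\,d\omega .
\end{equation}
For large $\Delta$ we have $\Omega\ge4k$ and $e^{2k/\Omega}\le1+\eta$. With $k!\ge(k/e)^k$, this yields
\[
\Gamma:=\frac{(2\Delta)^k}{(k-1)!}\Big(\frac\Omega4\Big)^{k-1}e^{2k^2/\Omega}\le[(1+\eta)^2B]^k .
\]
By Eqs.~(\ref{eq:phi}) and~(\ref{eq:cheb}), the functional is bounded, and
\begin{equation}\label{eq:norm}
\|\psi_k\|_2\le C\,\Gamma\,\Omega^{3/2}\Delta^{-1/2}\le C[(1+\eta)^3B]^k .
\end{equation}

Now take $g=\dot h$ and write $w=\lambda/2\Delta$. Then
\[
f_g(\theta)=\int\frac{w\,d\mu}{1-w\sin\theta},
\]
which is analytic in the whole strip $|\re\theta|<\pi/2$. By Eq.~(\ref{eq:strip}) we may shift the line of integration, and obtain $|\phi_g(\omega)|\le C_\beta e^{-\beta|\omega|}$ for every $\beta<\pi/2$. Fourier inversion gives $f_g(\theta)=\int_{\mathbb R}\phi_g(\omega)e^{\omega\theta}d\omega$.

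Suppose that $d_{ij}\ge k$. By Eq.~(\ref{eq:mom}), $f_g(\theta)=\mu_k(2\Delta)^{-k}\theta^{k-1}+O(\theta^k)$. The moments of $\phi_g$ of order less than $k-1$ therefore vanish, and
\[
\mu_k=\frac{(2\Delta)^k}{(k-1)!}\int_{\mathbb R}Q\,\phi_g\,d\omega .
\]
Choose $\beta\in(1,\pi/2)$ with $\beta\Omega=(1+\eta/2)k\ln\Delta$. It depends only on $\eta$. Bounding the part $\omega>\Omega$ of the integral, we find, for large $\Delta$ and all $k\ge1$,
\[
\Big|\mu_k-\int_0^\infty\psi_k\dot h\,dt\Big|\le C\,\Gamma e^{-\beta\Omega}\le C\big[(1+\eta)^2B\,\Delta^{-1-\eta/2}\big]^k\le\frac15 .
\]
If $T\ge C\Theta^2\ln^2(2q/\varepsilon)[(1+\eta)^3B]^{2q}$, Eqs.~(\ref{eq:stat2}) and~(\ref{eq:norm}) make all $q$ statistical errors at most $1/5$, with probability at least $1-\varepsilon$. For $k\le q$ we then have $|Z[\psi_k]|\le2/5$ if $k<d_{ij}$, and $|Z[\psi_k]|\ge3/5$ if $k=d_{ij}$. \hfill$\square$

\subsection{Sampled data: the upper bound in Theorem~\ref{th:samp}.}

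Write $r=e^{-\lambda\tau_s}\in[e^{-2\vartheta},1]$ and
\[
S_k(\mu)=\int r^k\,\frac{(1-r)^2}{2\lambda\tau_s}\,d\mu .
\]
Since $1-r\le\lambda\tau_s$, we have $|S_k(\mu)|\le\|\mu\|/(k+1)$. Let $N=\lfloor T/2\tau_s\rfloor$ and $v_{i,n}=x_i((n+1)\tau_s)-x_i(n\tau_s)$. For $0\le k<N$, set
\[
\hat S_k=-\frac1{N\tau_s}\sum_{n=0}^{N-1}v_{i,n+k+1}\,v_{j,n}.
\]
This is of the form $Z_{\mathcal K}$ with $\|\mathcal K\|_2=N^{-1/2}$, and the subtracted term in Eq.~(\ref{eq:stat1}) equals $S_k(\mu)$. With probability at least $2/3$, all $N$ errors are thus at most $\delta=CN^{-1/2}\ln N$.

The procedure picks a signed measure $\mu'$ on $[0,2\Delta]$ with $\|\mu'\|\le1$ and $|S_k(\mu')-\hat S_k|\le\delta$ for $k<N$. It outputs the first $k\in\{1,\dots,q\}$ with $|\mu'_k|\ge1/2$, and $q+1$ if there is none. On the above event such a measure exists, because $\mu$ is one. By Eq.~(\ref{eq:mom}), it suffices to show that $|\mu_k-\mu'_k|<1/2$ for $1\le k\le q$.

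Let $d\nu=(1-r)^2(2\lambda\tau_s)^{-1}d(\mu-\mu')$. Then $\|\nu\|\le1$ and $|\int r^kd\nu|\le2\delta$ for all $k\ge0$. Introduce $\rho$ through $\sin\theta=\tanh\vartheta\,(1+\rho)/(1-\rho)$, and put
\[
f(\theta)=(\rho-1)\int\frac{d\nu}{\rho-r}=\int\frac2{1+r}\,\frac{d\nu}{1-w\sin\theta},\qquad w=\frac{1-r}{1+r}\coth\vartheta\in[0,1].
\]
By Eq.~(\ref{eq:strip}), $f$ is bounded on every closed substrip of $|\re\theta|<\pi/2$. For $\re\theta<0$ we have $|\rho|>1$, and expanding in $1/\rho$ gives
\[
|f(\theta)|\le2\delta\,\frac{|\rho-1|}{|\rho|-1}\le2\delta\,\frac{\tanh\vartheta+|\sin\theta|}{|\re\sin\theta|}\le\frac{4\delta}{|\sin\re\theta|}.
\]
Let $\theta_0=\arcsin\tanh\vartheta$, so that $1-2\theta_0/\pi=\gamma(\vartheta)$. For small $\beta>0$, apply the three-lines theorem between $\re\theta=-\beta$ and $\re\theta=\pi/2-\beta$. Together with the last bound, it gives
\[
|f(\theta)|\le C_\beta\,\delta^{\gamma-4\beta/\pi}\qquad\text{for }-\pi/2<\re\theta\le\theta_0+\beta .
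\]

The segment $[-\theta_0,\theta_0]$ corresponds to $\rho\in[-\infty,0]$. The boundary of its $\beta$-neighborhood therefore corresponds to a fixed contour that surrounds $[e^{-2\vartheta},1]$ and leaves $(-\infty,0]$ outside. For $k\ge1$, the function $(-\ln\rho)^{k+1}/(1-\rho)^2$ is analytic inside this contour. Cauchy's formula gives
\[
|\mu_k-\mu'_k|=\Big|\frac{\tau_s^{-k}}{\pi}\oint\frac{(-\ln\rho)^{k+1}}{(1-\rho)^2}\,\frac{f}{\rho-1}\,d\rho\Big|\le(C_\beta\Delta)^k\,\delta^{\gamma-4\beta/\pi}.
\]
Take $T=\Delta^{2q(1+\eta)/\gamma}$, and $\beta$ so small that $(1+\eta)(\gamma-4\beta/\pi)>\gamma$. For large $\Delta$, the right-hand side is less than $1/2$ for all $k\le q$. \hfill$\square$

\subsection{Building the networks: proof of Theorem~\ref{th:real}.}

\emph{Parameters.} Define $\zeta_0\in(0,1)$ by $\zeta_0+1/\zeta_0=2+\eta$, and set
\begin{gather*}
\kappa=\eta/20,\qquad\varrho=\zeta_0^{\kappa/8A},\qquad K=\Big\lceil\frac{4Aq\ln\Delta}{\ln(1/\zeta_0)}\Big\rceil,\qquad M=\Delta^{\kappa q},\\
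t_0=\lceil4\kappa q\rceil,\qquad p_0=4t_0+8\le17\kappa q,\qquad p_1=2Aq<K .
\end{gather*}
For a power series $f=\sum f_k\zeta^k$, let $\|f\|_K=\sum_{k<K}|f_k|$. This seminorm is submultiplicative. Since $\varrho^{-K}\le C\Delta^{\kappa q/2}$, Cauchy's estimates show that
\begin{equation}\label{eq:semi}
\sup_{|\zeta|\le\varrho}|f|\le C^q\quad\Longrightarrow\quad\|f\|_K\le K\varrho^{-K}C^q\le M .
\end{equation}
We also have $M\ge3KW$.

\emph{The background graph.} Take layers $V_a$, $a\in\mathbb Z$, of $W$ nodes each, and join consecutive layers completely. To each node attach $b$ \emph{branches}. A branch is an infinite tree in which every node has $\Delta-1$ children, attached by one edge at its root. The resulting graph $X_0$ is $\Delta$-regular. Fix $o\in V_0$ and let $R_0=(s+\J_0)^{-1}$, where $\J_0$ is the Laplacian of $X_0$.

For large $s$, define the small quantities $z$, $u$ and $\zeta$ by
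\begin{equation}\label{eq:vars}
s+\Delta=\frac1z=\frac1u+(\Delta-1)u=W\Big(\zeta+\frac1\zeta\Big)+bu .
\end{equation}
Eliminating a branch by a Schur complement subtracts $u$ from the diagonal entry at its point of attachment. Moreover, $R_0(o,\cdot)$ is multiplied by $u$ at each step down a branch. Vectors with zero sum on $V_0$ do not couple to the other layers, and vectors that are constant on layers obey a three-term recursion. Solving it gives
\begin{equation}\label{eq:green}
R_0(o,v)=\frac{\zeta^{a+1}u^{t_0}}{W^2(1-\zeta^2)}
\end{equation}
for a branch node $v$ that lies $t_0$ steps below $V_a$, $a\ge1$. We call such a node a \emph{port of level $a$}.

We regard all these quantities as functions of $\zeta$. On the disc $|\zeta|\le\varrho$, Eq.~(\ref{eq:vars}) has the analytic solution
\[
u=\frac{\zeta}{W(1+\zeta^2)}\,[1+O(1/\Delta)],\qquad s+\Delta=W(\zeta+1/\zeta)+O(1).
\]
Hence ${\rm dist}(s,I)\ge c\Delta$ on the disc, and the bound in Eq.~(\ref{eq:decoy}) applies there. The adjacency operator of $X_0$ is the sum of the layer part, of norm $2W$, and that of a forest, of norm at most $2\sqrt\Delta$. So $R_0$ is analytic on the disc, with $\|R_0\|\le C/\Delta\le1$.

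\emph{Handles.} A \emph{handle of type $(a,p)$} is made as follows. Choose two unused ports, of levels $1+\lfloor a/2\rfloor$ and $1+\lceil a/2\rceil$, and remove one child branch from each. Join the ports by a new path of $n=p-2t_0-3$ edges, and attach $\Delta-2$ branches to each of its inner nodes. This preserves regularity.

We install $2\lceil M^3\rceil$ handles of every type with
\[
0\le a<K,\qquad p_0\le p<p_1,\qquad a+p\ge q+2,
\]
and one \emph{special} handle of type $(0,q+1)$. There are enough ports, because each level has at least $(\Delta-1)^{t_0-1}\gg M^3Kp_1$ of them. Call the resulting graph $X$.

A \emph{signing} $\sigma$ assigns a sign to one fixed edge of each handle, all other edges being positive. Let $\mathbb A^\sigma$ be the signed adjacency operator, and $m^\sigma=(s+\Delta-\mathbb A^\sigma)^{-1}(o,o)$. The two-lift $G^\sigma$ consists of two copies of $X$ in which the negative edges cross from one copy to the other. It is $\Delta$-regular, and it is connected if some handle is negative. Let $i$ and $j$ be the two copies of $o$. Then $d_{ij}$ is the length of the shortest closed walk at $o$ whose signs have product $-1$.

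The Laplacian of $G^\sigma$ acts on functions that are even under exchange of the copies as the Laplacian of $X$, and on odd functions as $\Delta-\mathbb A^\sigma$. For two signings $\sigma$ and $\sigma_0$, the restrictions of $e^{-t\J}$ to $\{i,j\}$ thus differ by a matrix of the stated form, where $D$ has Laplace transform $m^\sigma-m^{\sigma_0}$.

\emph{Walk counts.} The coefficient of $z^{\ell+1}$ in $m^\sigma$ is the signed number of closed walks of length $\ell$ at $o$. We use three consequences.

(i) The coefficients of $m^\sigma-m^{\sigma_0}$ in powers of $z$ lie in $4\mathbb Z$. Indeed, a walk and its reverse have the same sign, and a walk that equals its reverse is always positive.

(ii) The sign of a handle of type $(a,p)$ affects only the powers $z^k$ with $k\ge a+p$. To see this, note that the distances in $X_0$ from $o$ to the two ports of any handle differ by at most one, while $n\ge2$. Geodesics from $o$ to ports therefore use no handles. The shortest closed walk at $o$ that traverses the given handle has length $a+2+2t_0+n=a+p-1$, and shorter ones cross its signed edge an even number of times.

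(iii) Changing a handle of type $(0,p)$ from negative to positive adds exactly $4$ to the coefficient of $z^p$. Geodesics from $o$ to ports of level $1$ are unique, so exactly two closed walks of length $p-1$ traverse the handle, and they use no other handle.

\emph{The effect of changing signs.} After its branches are eliminated, the interior of a handle is a tridiagonal matrix with diagonal $u+1/u$. Its leading minor of size $k$ is $u^{-k}(1-u^{2k+2})/(1-u^2)$. We eliminate this interior too, and compare with the two branches that the handle replaced. This gives $m^\sigma=R_E(o,o)$, with $R_E=(1-R_0E)^{-1}R_0$. Here $E$ is block diagonal, and a handle of sign $\pm$ contributes the block
\[
\frac{(1-u^2)u^{n-1}}{1-u^{2n}}\begin{pmatrix}-u^n&\pm1\\ \pm1&-u^n\end{pmatrix}
\]
on its two ports. On the disc, the block of a handle of type $(a,p)$ has norm at most $(C/W)^{p-2t_0-4}$. In particular, $\|E\|\le(C/W)^{2t_0+4}$ and $\|R_E-R_0\|\le2\|E\|$ for every signing, and $m^\sigma$ is analytic on the disc.

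Fix $p$ and integers $N_a$. Starting from any signing, change $|N_a|$ handles of type $(a,p)$, from negative to positive if $N_a>0$ and the other way if $N_a<0$. The identity $R_{E'}-R_E=R_{E'}(E'-E)R_E$ and Eq.~(\ref{eq:green}) show that $m^\sigma$ changes by
\begin{equation}\label{eq:flip}
\alpha_p\sum_aN_a\zeta^a+\mathcal E,\qquad\alpha_p=\frac{4\zeta^4u^{p-4}(1-u^2)}{W^4(1-\zeta^2)^2(1-u^{2n})}.
\end{equation}
The error comes from replacing $R_E$ and $R_{E'}$ by $R_0$, so that on the disc
\[
|\mathcal E|\le C\|E'-E\|\,(\|E\|+\|E'\|)\le C^qW^{-p}.
\]
This bound does not depend on the number of handles changed, because $E'-E$ is block diagonal. Write $\alpha_p=4(\zeta/W)^p\beta_p$. Then $\beta_p(0)=1$ and $|\beta_p|^{\pm1}\le C^q$ on the disc. Equation~(\ref{eq:semi}) gives
\begin{equation}\label{eq:bounds}
\|\beta_p\|_K\le M,\qquad\|1/\beta_p\|_K\le M,\qquad\|\mathcal E\|_K\le MW^{-p}.
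\end{equation}

\emph{Choosing the signs.} Each $F_\ell$ is a real power series $z^{\ell+1}+O(z^{\ell+2})$. Put $c_q=-4$, and choose $c_\ell\in[-2,2]$ successively for $q<\ell\le p_1$, so that the coefficients of $F=\sum c_\ell F_\ell$ up to $z^{p_1+1}$ lie in $4\mathbb Z$.

In the reference signing $\sigma_0$, the special handle is positive and half of the handles of every other type are negative. By (ii), $G^{\sigma_0}$ has $d_{ij}=q+1$. Any signing $\sigma$ in which the special handle is negative gives $d_{ij}=q$. For such a signing, let $\mathcal R=F-(m^\sigma-m^{\sigma_0})$. We show by induction on $p=p_0,\dots,p_1$ that one can achieve
\begin{equation}\label{eq:ind}
\mathcal R=O(\zeta^{\max(p,q+2)}),\qquad\|\mathcal R\|_K\le M^2W^{-p},
\end{equation}
while changing only the special handle and handles with second index less than $p$.

For $p=p_0$, change only the special handle. The order of vanishing follows from (ii), (iii) and $c_q=-4$. On the disc,
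\[
|\mathcal R|\le4p_1\Delta^{-\eta q}+C(C/W)^{q-2t_0-3}\le W^{-p_0},
\]
and Eq.~(\ref{eq:semi}) gives the required bound.

Assume Eq.~(\ref{eq:ind}) for some $p<p_1$, and expand $\mathcal R/\alpha_p=\sum_{a\ge0}r_a\zeta^a$. By Eq.~(\ref{eq:bounds}), $|r_a|\le M^3/4$ for $a<K-p$. We also have $r_a=0$ if $a+p<q+2$. Since $z=\zeta/W+O(\zeta^2)$, the number $4r_0$ is the coefficient of $z^p$ in $\mathcal R$. Thus $r_0$ is an integer, by (i) and the choice of $F$.

For $a<K-p$, let $N_a$ be an integer nearest to $r_a$, and change signs accordingly. The required handles exist and have not been changed before. By (ii), (iii) and $N_0=r_0$, the new residual vanishes to order $\max(p+1,q+2)$. Modulo $\zeta^K$, it equals $\alpha_p\sum_{a<K-p}(r_a-N_a)\zeta^a-\mathcal E$, by Eq.~(\ref{eq:flip}). Its seminorm is therefore at most
\[
(2K+1)MW^{-p}\le M^2W^{-p-1}.
\]
This completes the induction.

\emph{Return to the time domain.} Let $\sigma$ be the final signing. Since $|\mathcal R|\le1$ on the disc of radius $\varrho$, and $\zeta_0/\varrho\le\zeta_0^{1/2}$, we have for $|\zeta|\le\zeta_0$
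\[
|\mathcal R|\le M^2W^{-2Aq}+\sum_{k\ge K}(\zeta_0/\varrho)^k\le\Delta^{-3Aq/2}.
\]
On the half-plane $\re s\ge-1$, the function $u=z[1+O(1/\Delta)]$ is analytic. There, Eq.~(\ref{eq:vars}) gives $|\zeta+1/\zeta|\ge(|s+\Delta|-2)/W\ge2+\eta$. So $\zeta$ continues analytically to the half-plane, with $|\zeta|\le\zeta_0$ and $|\zeta|\le C\Delta/|s+\Delta|$. As $\mathcal R$ vanishes to order at least four, the Schwarz lemma yields
\[
|\mathcal R|\le C\Delta^{-3Aq/2}\,(\Delta/|s+\Delta|)^4,\qquad\re s\ge-1 .
\]
Now $-\mathcal R$ is the Laplace transform of $D-\sum c_\ell h_\ell$. Inverting it along $\re s=-1$ bounds this function and its first two derivatives by $C\Delta^{3-3Aq/2}e^{-t}\le\Delta^{-Aq}e^{-t}$. \hfill$\square$

\subsection{Decoys.}

Both families of decoys are built from
\[
\mathcal C_\omega(w)=\cosh[\omega(\pi/2+\arcsin w)],\qquad\omega>0 .
\]
This function is analytic on $\mathbb C\setminus[1,\infty)$, because the two boundary values of $\pi/2+\arcsin w$ on $(-\infty,-1]$ are opposite. Its modulus is at most $\cosh\pi\omega$ everywhere, and at most $\cosh(\pi\omega/2)$ for $\re w\le0$.

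\emph{Continuous records.} Fix $\omega$ by $\tanh(\pi\omega/2)=1-\eta$, and let
\[
\Psi(s)=\frac{\mathcal C_\omega\big(-4W/(s+b)\big)}{\cosh(\pi\omega/2)} .
\]
It is analytic off $I$, with $|\Psi|\le e^{\pi\omega/2}$, and $|\Psi|\le1$ for $\re s>-b$. At infinity, $\ln\Psi=-L/s+O(s^{-2})$, where $L=4W\omega(1-\eta)$.

For $\ell\ge q$, put $p=\ell+1$ and $N=\lfloor2(1-2\eta)p\ln\Delta/(\pi\omega)\rfloor\ge2p+1$. Let $Q_p$ be the monic polynomial of degree $p$ that is orthogonal to all lower degrees on $\{0,\dots,N-1\}$. Its norm is known,~\cite{Sze75}
\[
\|Q_p\|^2=\sum_{n<N}Q_p(n)^2=\binom{2p}p^{-2}\frac{N(N^2-1)\cdots(N^2-p^2)}{2p+1}\ge\Big(\frac{N-p}4\Big)^{2p}.
\]
Define
\[
F_\ell(s)=\frac{p!}{(-L)^p\|Q_p\|^2}\sum_{n<N}Q_p(n)\Psi(s)^n .
\]
Expanding $\Psi^n=e^{n\ln\Psi}$ and using orthogonality gives $F_\ell=s^{-p}+O(s^{-p-1})$. The Cauchy--Schwarz inequality and $p!\le ep(p/e)^p$ give
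\[
|F_\ell|\le ep\sqrt N\Big[\frac{eL(N-p)}{4p}\Big]^{-p}\max(1,|\Psi|)^N\le[(1-5\eta)B]^{-p}\max(1,|\Psi|)^N .
\]
Since $\max(1,|\Psi|)^N\le\Delta^{(1-2\eta)p}$, we have $|F_\ell|\le\Delta^{-2\eta p}$ everywhere off $I$. The inverse Laplace transform $h_\ell$ is thus a decoy.

On the line $\re s=-1$ we have $|F_\ell|\le[(1-5\eta)B]^{-p}$. The Schwarz lemma on $|s+\Delta|>2W$ also gives $|F_\ell|\le(\Delta/|s+\Delta|)^p$. A weighted geometric mean of the two bounds is $[(1-5\eta)B]^{4-p}(\Delta/|s+\Delta|)^4$. We invert the transform along this line, sum over $\ell$, and apply Theorem~\ref{th:real} with $A=2$. The resulting graphs satisfy
\begin{equation}\label{eq:Dcont}
|\partial_t^kD(t)|\le\delta\,e^{-t}\quad(k=0,1,2),\qquad\delta=C_\Delta[(1-5\eta)B]^{-q}.
\end{equation}

\emph{Sampled records.} Let $\vartheta'=2W\tau_s$, $\theta'=\arcsin\tanh\vartheta'$ and $\gamma'=\gamma(\vartheta')=1-2\theta'/\pi$. This time, fix $\omega$ by $e^{\omega(\pi/2-\theta')}=\Delta^{(1-2\eta)q}$. The function
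\[
\Phi(r)=\mathcal C_\omega\Big(\tanh\vartheta'\,\frac{1+r}{1-r}\Big)\Big/\mathcal C_\omega(\tanh\vartheta')
\]
is analytic off $[e^{-2\vartheta'},1]$, with $\Phi(0)=1$. It is bounded by $2\Delta^{(1-2\eta)q}$ everywhere, and by $2e^{-\omega\theta'}$ for $|r|>1$. Shrinking a contour onto the segment in
\[
\int g\,d\nu=-\frac1{2\pi{\rm i}}\oint g(r)\Phi(r)\,\frac{dr}r
\]
defines a real measure $\nu$ on $[e^{-2\vartheta'},1]$ with $\|\nu\|\le C\Delta^{(1-2\eta)q}$. For $g=r^k$ we may instead move the contour across the origin, to circles of radius decreasing to $1$. This gives $|\int r^kd\nu-\delta_{k0}|\le2e^{-\omega\theta'}$. We rescale $\nu$ by a factor close to one, so that
\[
\int d\nu=1,\qquad\Big|\int r^kd\nu\Big|\le4e^{-\omega\theta'}=4\Delta^{-(1-2\eta)q(1/\gamma'-1)}\quad(k\ge1).
\]

Let $\lambda(r)=b-\tau_s^{-1}\ln r$, so that $-\lambda(r)\in I$. For $\ell\ge q$, define
\[
H_\ell(t)=\frac{t^{\ell+1}}{(\ell+1)!}\int e^{-\lambda t}\,d\nu,\qquad h_\ell=\dot H_\ell,\qquad F_\ell(s)=\int\frac{s\,d\nu}{(s+\lambda)^{\ell+2}} .
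\]
At distance at least $\Delta/\ln\Delta$ from $I$, we have $|F_\ell|\le3\ln\Delta\,(\ln\Delta/\Delta)^{\ell+1}\|\nu\|\le\Delta^{-\eta q}$. So $h_\ell$ is a decoy. Moreover, $H_\ell(0)=0$, $b\ge\eta\Delta$ and $t^ne^{-bt}/n!\le(b-1)^{-n}e^{-t}$. It follows that $|H_\ell(t)|\le\Delta^{-(1-2\eta)q/\gamma'}e^{-t}$ at all sampling times.

Apply Theorem~\ref{th:real} with an integer $A\ge\max(2,1/\gamma(\vartheta))$, and note that $\gamma'\ge\gamma(\vartheta)$. The resulting graphs satisfy, for all sampling times $t,t'$,
\begin{equation}\label{eq:Dsamp}
\Big|\int_{|t-t'|}^{t+t'}D(v)\,dv\Big|\le\delta\,e^{-|t-t'|},\qquad\delta=Cq\,\Delta^{-(1-2\eta)q/\gamma'} .
\end{equation}

\subsection{Indistinguishable records: the lower bounds.}

Fix $T\ge1$. We first make the graphs finite. Keep a large ball around $i$, take two copies of it, and join every node of degree less than $\Delta$ to its twin. After at most $\Delta$ such doublings, the graph is finite, connected and $\Delta$-regular, and $d_{ij}$ is unchanged. Any given number of powers of $\J$ are unchanged on $\{i,j\}$ if the radius is large enough. Since $\|\J\|\le2\Delta$, the restriction of $e^{-t\J}$ and its first two derivatives then change arbitrarily little on $[0,2T]$. Equation~(\ref{eq:Dcont}) or~(\ref{eq:Dsamp}) therefore holds on this time range for every entry of the difference between the two finite networks.

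Two Gaussian laws with covariances $\Sigma,\Sigma'\ge c_0>0$ and means differing by $\bm v$ are at total variation distance at most~\cite{Dev18}
\begin{equation}\label{eq:tv}
C\|\Sigma-\Sigma'\|_{\rm HS}/c_0+C\|\bm v\|/\sqrt{c_0},
\end{equation}
where HS denotes the Hilbert--Schmidt norm. The constant is independent of the dimension, so the bound extends to processes through increasing finite-dimensional projections.

\emph{Proof of Theorem~\ref{th:cont}(b).} The record is equivalent to the components $i,j$ of $\bm y(0)$ and of $\bm g=\dot{\bm y}+\bm y$. We omit $\bm y(0)$ if $\tau_0=0$. On the whole network,
\[
\bm y(t)=e^{-t}\bm y(0)+\int_0^te^{-(t-t')}\bm g(t')\,dt',\qquad\bm\chi=\bm g+(\J-1)\bm y .
\]
The invertible map $(\bm y(0),\bm g)\mapsto(\bm y(0),\bm\chi)$ thus has $L^2$ operator norm at most $C\Delta$. Hence the covariance of $(\bm y(0),\bm g)$ is at least $1/C_\Delta$, and so is its restriction to $i,j$.

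By Eqs.~(\ref{eq:cov}) and~(\ref{eq:Dcont}), the covariance kernels of $(g_i,g_j)$ in the two networks differ by at most $C_\Delta\delta e^{-|t-t'|}$, since their delta-function parts coincide. Their covariances with the initial values differ by at most $C_\Delta\delta e^{-t}$, and the initial values have the same law. Therefore $\|\Sigma-\Sigma'\|_{\rm HS}\le C_\Delta\delta\sqrt T$.

A predetermined probe changes only the mean of $\bm x$, by its convolution with $e^{-t\J}$. Subtract from the record the mean that belongs to one of the two networks. The difference of their restricted heat kernels vanishes at $t=0$ together with its first derivative. The remaining shift of $(g_i,g_j)$ is thus the convolution of the probe with $(1+\partial_t)(1+\tau_0\partial_t)$ applied to this difference. By Eq.~(\ref{eq:Dcont}), its $L^2$ norm is at most $C_\Delta\delta\sqrt{PT}$.

Equation~(\ref{eq:tv}) now bounds the total variation distance by $C_\Delta\sqrt T\,[(1-5\eta)B]^{-q}$. For $T=[(1-6\eta)B]^{2q}$, this tends to zero as $q\to\infty$. \hfill$\square$

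\emph{Proof of the lower bound in Theorem~\ref{th:samp}.} The vectors $\bm x((n+1)\tau_s)-e^{-\tau_s\J}\bm x(n\tau_s)$ are independent, with covariance at least $\tau_se^{-4\vartheta}$. They are obtained from the samples at positive times by an invertible map of norm at most $2$. The covariance of these samples is therefore at least $\tau_se^{-4\vartheta}/4$.

By Eqs.~(\ref{eq:cov}) and~(\ref{eq:Dsamp}), the covariance matrices of the two records differ by at most $C_\Delta\delta\sqrt T$ in Hilbert--Schmidt norm. By Eq.~(\ref{eq:tv}), the total variation distance tends to zero for $T=\Delta^{2q(1-3\eta)/\gamma'}$. No procedure can then be correct with probability $2/3$ on both networks. Finally, $\gamma'\to\gamma(\vartheta)$ as $\Delta\to\infty$ and $\eta\to0$. \hfill$\square$

\end{document}
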